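# Borel measure controls for the two-dimensional stationary Boussinesq system: optimality conditions at singular states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking problem for the stationary planar Boussinesq system in which the forces and heat sources are regular Borel measures. The known optimality conditions require the linearized system to be invertible at the optimal state. We replace this hypothesis by a condition on the tangent directions of the two control sets at one point. It holds, for instance, if their intersection has Hausdorff dimension greater than one. Under this condition, and for every viscosity and conductivity, each local solution satisfies first- and second-order necessary conditions, and an accessory problem gives its exact constant of quadratic growth in the $L^2$ norm of the state. A second-order sufficient condition is proved for arbitrary control sets. The dimension bound is sharp: with a smooth nonconstant gravity field and controls on a segment, the unique global solution can fail to have an adjoint state.

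**Mathematics Subject Classification.** 49K20, 35B60, 76D55.

**Keywords and phrases:** Boussinesq system, Borel measures, singular states, unique continuation, optimality conditions.

## 1. Introduction

Penalizing the total variation of a control tends to concentrate it on a small set, which makes measure-valued controls useful for placing actuators [8, 10]. Stationary flows add a difficulty: one control may produce several states, and an optimal state may lie at a fold or a bifurcation.

Casas and Kunisch [9] treated measure controls for the planar Navier–Stokes equations, and Peralta [18] treated the Boussinesq system. Their optimality conditions are derived at *regular points*, that is, at states where the linearized system is an isomorphism. This is a hypothesis on the unknown solution, and [18, Thm. 2.13] verifies it only for large viscosity. Here we replace it by a hypothesis on the control sets alone.

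The problem of [18] is to minimize

$$J=\frac12\int_\Omega\big(|u-u_d|^2+|\theta-\theta_d|^2\big)\,dx+\alpha\sum_{i=1}^2\|\mu_i\|_{M(\omega_{\rm f})}+\beta\|\vartheta\|_{M(\omega_{\rm t})}\tag{1.1}$$

subject to

$$\begin{cases}-\nu\Delta u+(u\cdot\nabla)u+\nabla P=\theta g+f_d+\mu,\quad \operatorname{div}u=0&\text{in }\Omega,\\-\kappa\Delta\theta+u\cdot\nabla\theta=h_d+\vartheta&\text{in }\Omega,\\ u=0,\quad\theta=0&\text{on }\Gamma.\end{cases}\tag{1.2}$$

Throughout, $\Omega\subset\mathbb R^2$ is a bounded connected $C^2$ domain with boundary $\Gamma$, and $\nu,\kappa,\alpha,\beta>0$. The data satisfy $g\in L^\infty$, $u_d,\theta_d\in L^2$, $f_d\in W^{-1,p}$ and $h_d\in W^{-1,q}$, with $p,q\in(4/3,2)$. The sets $\omega_{\rm f},\omega_{\rm t}$ are relatively closed in $\Omega$ and may be empty. We write $M(\omega)$ for the finite signed Borel measures on $\omega$, with the total variation norm.

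A unit vector $e$ is a *tangent direction* of a set $S$ at $x_0$ if there are points $x_k\in S\setminus\{x_0\}$ with $x_k\to x_0$ and $(x_k-x_0)/|x_k-x_0|\to e$. Our hypothesis is the following.

> **(T)** At some point $x_0\in\Omega$, the set $\omega_{\rm f}$ has two nonparallel tangent directions, and $\omega_{\rm t}$ has either infinitely many tangent directions or two whose angle is an irrational multiple of $\pi$.

Condition (T) holds if $\omega_{\rm f}\cap\omega_{\rm t}$ has Hausdorff dimension greater than one. It also holds for two closed disks that merely touch, for a common broken line with one such irrational angle, and for suitable countable sets. We prove the following, with no smallness assumption.

1. Under (T), every local solution satisfies the first- and second-order necessary conditions (Theorems 3.2 and 4.2). These are [18, Thms. 3.2 and 4.1] without regularity. Since the adjoint state need not be unique, the second-order condition contains a maximum over adjoint states.
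2. Under (T), or at a regular point, the constant of quadratic growth at a stationary point equals the value of an accessory problem (Theorem 4.3). This gives a criterion for quadratic growth that is both necessary and sufficient. The criterion retains a convex term from the control cost; it is not a positivity condition on the critical cone alone.
3. For arbitrary control sets, the sufficient condition of [18, Thm. 4.7] holds without regularity and without the restriction $q\le p$ (Theorem 4.4). Growth holds among all feasible pairs whose states are close in $L^2$, on every solution branch.
4. If both controls act on a diameter of a disk, the adjoint equation can be unsolvable at the unique global solution (Theorem 5.1). The example has a smooth nonconstant $g$. It shows that the dimension bound is sharp, but we do not claim that (T) is necessary.

Control problems for flows with several states were studied in [1]. Unique continuation was used to exclude abnormal multipliers by Bonnans and Casas [3]. Recently Vexler [21] used it to obtain first- and second-order conditions at singular states of semilinear equations, with $L^2$ controls and an inactive set of positive measure. We follow this general strategy. Unique continuation for Stokes systems is treated in [11, 19], and for Boussinesq systems observed on an open set in [20]. For measures, Wachsmuth and Walter [22] characterize quadratic growth in the bounded Lipschitz norm. They require a kernel that is $C^1$ with values in the observation space, which fails for Green's functions observed in $L^2$.

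There are three main difficulties. The coefficients of the adjoint system are only in $W^{1,s}$ with $s<2$, and its two components are observed on different sets, possibly of measure zero. We handle this with local expansions in the manner of [2, 16] (see [5] for Stokes flow) and with Carleman's method of weights [7], applied to a complex first-order form of the system. Next, the Hessian of the Lagrangian need not be bounded on $L^2$. Finally, restoring feasibility at a singular state changes the nonsmooth cost at second order, and this change has to be computed exactly.

Section 2 treats the state and adjoint equations. Sections 3 and 4 contain the first- and second-order conditions. The counterexample is in Section 5.

## 2. Analysis of the state equations

### 2.1. Preliminaries

We use the following linear theory on $C^2$ domains; see [14, Sect. IV.6], [15, Thm. 9.15] and [18, Thms. 2.5 and 2.6]. For $1<r<\infty$, the Dirichlet problems for the Stokes and Poisson equations are well posed in $W_0^{1,r}$ for data in $W^{-1,r}$. For data in $L^r$, the solution is in $W^{2,r}$ and the pressure is in $W^{1,r}$.

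Let $s=\min\{p,q\}$, and let $V^r$ be the space of solenoidal fields in $W_0^{1,r}(\Omega)^2$. Set

$$Y=V^s\times W_0^{1,s}(\Omega),\qquad Z=V^{s'}\times W_0^{1,s'}(\Omega),\qquad X=Z^*,\qquad\mathcal M=M(\omega_{\rm f})^2\times M(\omega_{\rm t}).$$

We write $y=(u,\theta)$ and $z=(v,\eta)$ for elements of $Y$, $\lambda=(\varphi,\zeta)$ for elements of $Z=X^*$, and $m=(\mu,\vartheta)$ for controls. The norm and inner product of $L^2$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The control cost in (1.1) is denoted by $j(m)$ and serves as the norm of $\mathcal M$. Thus $J(y,m)=\frac12\|y-y_d\|^2+j(m)$, where $y_d=(u_d,\theta_d)$. Since $Z$ embeds compactly in $C(\bar\Omega)^3$, the natural map $\mathcal M\to X$ is compact.

Define $L:Y\to X$ and the symmetric bilinear map $B:Y\times Y\to X$ by

$$\langle Ly,\lambda\rangle=\int_\Omega(\nu\nabla u:\nabla\varphi+\kappa\nabla\theta\cdot\nabla\zeta-\theta g\cdot\varphi)\,dx,$$

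$$\langle B(z,z),\lambda\rangle=-\int_\Omega\big((v\cdot\nabla)\varphi\cdot v+\eta\,v\cdot\nabla\zeta\big)\,dx.$$

The operator $L$ is triangular, so it is an isomorphism by the linear theory. Hölder's inequality and the embedding $Y\subset L^{2s/(2-s)}\subset L^4$ give

$$\|B(y,z)\|_X\le c\|y\|_Y\|z\|.\tag{2.1}$$

A pair $(y,m)\in Y\times\mathcal M$ is *feasible* if $Ly+B(y,y)=(f_d,h_d)+m$ in $X$. It is a *local solution* if it minimizes $J$ among the feasible pairs in a neighborhood in $Y\times\mathcal M$. Since $u\otimes u$ and $\theta u$ lie in $L^2$, the linear theory shows that a feasible pair determines $(u,P,\theta)\in V^p\times(L^p/\mathbb R)\times W_0^{1,q}$ continuously. These notions therefore agree with those of [18].

For $\bar y\in Y$ put

$$A=L+2B(\bar y,\cdot):Y\to X.$$

By (2.1), $A$ is a compact perturbation of $L$, hence Fredholm of index zero. Its kernel lies in $H_0^1$, so $A$ is invertible at the regular points of [18]. If $(\bar y,\bar m)$ is feasible, then $(\bar y+z,\bar m+\xi)$ is feasible exactly when

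$$Az+B(z,z)=\xi\quad\text{in }X.\tag{2.2}$$

**Lemma 2.1.** *Let $(y_k,m_k)$ and $(\bar y,\bar m)$ be feasible. If $(m_k)$ is bounded and $y_k\to\bar y$ in $L^2$, then $y_k\to\bar y$ in $Y$.*

*Proof.* The difference $z_k=y_k-\bar y$ satisfies $Lz_k=m_k-\bar m-B(2\bar y+z_k,z_k)$. Hence $\|z_k\|_Y\le c(1+\|z_k\|\|z_k\|_Y)$, and $(z_k)$ is bounded in $Y$. The bilinear term then tends to zero in $X$, while $(m_k)$ is precompact in $X$. So $(z_k)$ is precompact in $Y$, and its only possible limit is zero. □

### 2.2. Unique continuation for the adjoint system

Let $\bar y=(u,\theta)\in Y$ be arbitrary. The equation $A^*\lambda=0$ means that, for some pressure $\pi$,

$$\begin{cases}-\nu\Delta\varphi+\nabla\pi=(u\cdot\nabla)\varphi+\sum_iu_i\nabla\varphi_i+\theta\nabla\zeta,\qquad\operatorname{div}\varphi=0,\\-\kappa\Delta\zeta=u\cdot\nabla\zeta+g\cdot\varphi.\end{cases}\tag{2.3}$$

This is the homogeneous adjoint system of [18], with $u\cdot\varphi$ added to the pressure.

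**Lemma 2.2.** *If $\lambda\in\ker A^*$, then $\lambda\in W^{2,4}(\Omega)^3\subset C^1(\bar\Omega)^3$ and $\pi\in W^{1,4}(\Omega)$.*

*Proof.* Since $\bar y\in L^4$ and $2<s'<4$, the right-hand sides lie in $L^r$ with $1/r=1/4+1/s'$. Thus $\nabla\lambda\in L^{r_1}$ with $1/r_1=1/s'-1/4<1/4$. The right-hand sides now lie in $L^{r_2}$ for some $r_2>2$, so $\nabla\lambda$ is bounded. They therefore lie in $L^4$. □

We identify $x\in\mathbb R^2$ with $x_1+ix_2$, and write $\bar\partial=\frac12(\partial_1+i\partial_2)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. Part (ii) of the next lemma is classical; see [6, 12] for related uniqueness results.

**Lemma 2.3.** *Let $\varphi$ and $\zeta$ be homogeneous polynomials of degree $n\ge1$, with values in $\mathbb R^2$ and $\mathbb R$ respectively.*

*(i) If $\operatorname{div}\varphi=0$, $\Delta\operatorname{curl}\varphi=0$ and $\varphi$ vanishes at two nonparallel unit vectors, then $\varphi=0$.*

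*(ii) If $\Delta\zeta=0$ and $\zeta$ vanishes at infinitely many unit vectors, or at two whose angle is an irrational multiple of $\pi$, then $\zeta=0$.*

*Proof.* (i) The case $n=1$ is clear. For $n\ge2$ we have $\varphi=\nabla^\perp\psi$ with $\psi$ biharmonic and homogeneous, so $\psi=\operatorname{Re}(ax^{n+1}+b\bar xx^n)$ with $a,b\in\mathbb C$. With $w=\bar x/x$,

$$(\partial_1-i\partial_2)\psi=x^n\big((n+1)a+nbw+\bar bw^n\big).$$

The bracket vanishes at two distinct points $w_1,w_2$ of the unit circle. Subtracting gives $n|b||w_1-w_2|=|b||w_1^n-w_2^n|$. Since $|w_1^n-w_2^n|<n|w_1-w_2|$, we get $b=0$ and then $a=0$.

(ii) If $a\ne0$, then $\operatorname{Re}(ax^n)$ has $2n$ equally spaced zeros on the unit circle. □

The next estimate is of the type used in [2].

**Lemma 2.4.** *Let $H$ be smooth on $\mathbb R^2\setminus\{0\}$ and homogeneous of degree $-1$, and let $\gamma>0$ not be an integer. Suppose $F$ vanishes outside $B_R$ and $\|F\|_{L^4(B_r)}\le cr^{\gamma-1/2}$ for $0<r\le R$. Then $H*F=T+O(|x|^\gamma)$ near $0$, where $T$ is a polynomial of degree less than $\gamma$.*

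*Proof.* Put $n=\lfloor\gamma\rfloor$. Hölder's inequality gives $\int_{B_r}|F|\le cr^{\gamma+1}$. Summing over dyadic annuli, we obtain

$$\int_{|x'|<r}\frac{|F(x')|}{|x'|^{k+1}}\,dx'\le cr^{\gamma-k}\quad(0\le k\le n),\qquad\int_{|x'|>r}\frac{|F(x')|}{|x'|^{n+2}}\,dx'\le cr^{\gamma-n-1}.$$

Define $T$ by integrating against $F(x')$ the Taylor polynomial of degree $n$ of $x\mapsto H(x-x')$ at $x=0$. The first bound shows that these integrals converge.

For $|x'|>2|x|$, the Taylor remainder is at most $c|x|^{n+1}|x'|^{-n-2}$, and it contributes $O(|x|^\gamma)$ by the second bound. For $|x'|\le2|x|$, the Taylor terms contribute $O(|x|^\gamma)$ by the first bound. The kernel itself contributes there at most $\|H\|_{L^{4/3}(B_{3|x|})}\|F\|_{L^4(B_{2|x|})}\le c|x|^\gamma$. □

**Theorem 2.5.** *Let $\bar y\in Y$, and let $S_1,S_2\subset\Omega$ satisfy (T) in place of $\omega_{\rm f},\omega_{\rm t}$. If $\lambda\in\ker A^*$, $\varphi=0$ on $S_1$ and $\zeta=0$ on $S_2$, then $\lambda=0$.*

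*Proof.* Take $x_0=0$. By continuity $\lambda(0)=0$, and we normalize $\pi(0)=0$. Fix a disk $B_R$ with closure in $\Omega$.

*Step 1: vanishing of infinite order.* Let $\mathcal G=(\nabla\varphi,\pi,\nabla\zeta)$, and let $F$ be the right-hand side of (2.3) in $B_R$, extended by zero. The fundamental solutions of the Stokes and Laplace operators give a matrix kernel $H$ as in Lemma 2.4 such that $\mathcal G-H*F$ is smooth in $B_R$.

We prove by induction that $\mathcal G=O(|x|^\gamma)$ for $\gamma=0,\frac14,\frac34,\frac54,\dots$. The first case is Lemma 2.2. Assume the bound for $\gamma$, and let $\gamma'\le\gamma+\frac12$ be the next exponent. Since $\varphi(0)=0$, we have $|F|\le c(1+|\bar y|)|x|^\gamma$, and so $\|F\|_{L^4(B_r)}\le cr^\gamma$. Lemma 2.4 gives

$$\mathcal G=T+O(|x|^{\gamma'}),\qquad\deg T<\gamma'.$$

As $T=O(|x|^\gamma)$, either $T=0$ or $T$ is homogeneous of an integer degree $n\in[\gamma,\gamma')$.

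In the second case let $r\to0$. Then $r^{-n-1}\lambda(r\,\cdot)$ converges in $C^1_{\rm loc}$ to a homogeneous polynomial $(\varphi_\infty,\zeta_\infty)$ of degree $n+1$, and $r^{-n}\pi(r\,\cdot)$ converges locally uniformly to some $\pi_\infty$. The rescaled right-hand sides $r^{1-n}F(r\,\cdot)$ are $O(r^{1/2})$ in $L^4(B_1)$. Hence

$$-\nu\Delta\varphi_\infty+\nabla\pi_\infty=0,\qquad\operatorname{div}\varphi_\infty=0,\qquad\Delta\zeta_\infty=0.$$

By locally uniform convergence, $\varphi_\infty$ vanishes at the tangent directions of $S_1$, and $\zeta_\infty$ at those of $S_2$. Both polynomials are zero by Lemma 2.3. Then $\pi_\infty$ is constant and equals $\pi_\infty(0)=0$. Thus $T=0$, which completes the induction.

*Step 2: vanishing near the origin.* Put $\varpi=\operatorname{curl}\varphi$ and $u^\perp=(-u_2,u_1)$. We have $\Delta\varphi=\nabla^\perp\varpi$ and $(u\cdot\nabla)\varphi=\sum_iu_i\nabla\varphi_i+\varpi u^\perp$. The first equation of (2.3) therefore becomes

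$$\nabla(\pi-2u\cdot\varphi)-\nu\nabla^\perp\varpi=\varpi u^\perp-2\sum_i\varphi_i\nabla u_i+\theta\nabla\zeta.$$

As a complex function, the left-hand side is $2\bar\partial W$, where $W=\pi-2u\cdot\varphi-i\nu\varpi$. Set $U=(W,\partial_1\zeta-i\partial_2\zeta)$ and $\Phi=\varphi_1-i\varphi_2$. Then $2\bar\partial U_2=\Delta\zeta$, $2\bar\partial\Phi=-i\varpi$ and $\nu|\varpi|\le|W|$. Consequently

$$|\bar\partial U|\le a|U|+b|\Phi|,\qquad|\bar\partial\Phi|\le c|U|,\tag{2.4}$$

where $a=c|\bar y|\in L^2$ and $b=c(|\nabla u|+|g|)\in L^{4/3}$.

Let $\rho<R$, and let $\chi\in C_c^\infty(B_\rho)$ equal one on $B_{\rho/2}$. By Step 1, the numbers

$$a_N=\|\chi x^{-N}U\|_{L^4},\qquad b_N=\|\chi x^{-N}\Phi\|_{L^\infty}$$

are finite for every integer $N\ge0$. Cutting out a shrinking disk about $0$ shows that $\bar\partial(\chi x^{-N}U)=x^{-N}\bar\partial(\chi U)$ in distributions on $\mathbb R^2$, and likewise for $\Phi$.

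For $f$ supported in $B_\rho$, Cauchy's formula gives

$$\|f\|_{L^4}\le c\|\bar\partial f\|_{L^{4/3}},\qquad\|f\|_{L^\infty}\le c\rho^{1/2}\|\bar\partial f\|_{L^4},$$

by the Hardy–Littlewood–Sobolev and Hölder inequalities. Together with (2.4), these yield

$$a_N\le c\|a\|_{L^2(B_\rho)}a_N+c\|b\|_{L^{4/3}(B_\rho)}b_N+c_\rho(2/\rho)^N,\qquad b_N\le c\rho^{1/2}a_N+c_\rho(2/\rho)^N.$$

No constant depends on $N$, and $c$ does not depend on $\rho$. For small fixed $\rho$ we conclude that $(\rho/2)^N(a_N+b_N)$ is bounded in $N$. This forces $U=0$ and $\Phi=0$ in $B_{\rho/2}$. Since $\zeta(0)=0$, we have $\lambda=0$ there.

*Step 3: propagation.* The interior $\Omega_0$ of $\{x\in\Omega:\lambda(x)=0\}$ is nonempty. If $\Omega_0\ne\Omega$, connectedness provides a disk in $\Omega_0$ whose boundary contains a point $x_*\in\Omega\setminus\Omega_0$. This disk has infinitely many tangent directions at $x_*$. Steps 1 and 2 then give $x_*\in\Omega_0$, a contradiction. □

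### 2.3. Local solvability at singular points

We call $\bar y\in Y$ *qualified* if the only $\lambda\in\ker A^*$ with $\varphi=0$ on $\omega_{\rm f}$ and $\zeta=0$ on $\omega_{\rm t}$ is $\lambda=0$. Regular points are qualified for all control sets.

**Corollary 2.6.** *Every $\bar y\in Y$ is qualified in each of the following cases.*

*(i) Condition (T) holds. This is so if $\omega_{\rm f}\cap\omega_{\rm t}$ has Hausdorff dimension greater than one.*

*(ii) $g=0$, and $\omega_{\rm f}$ has two nonparallel tangent directions at some point of $\Omega$.*

*(iii) $g$ is a nonzero constant, and $\omega_{\rm t}\supset\Omega\cap O$, where $O$ is a neighborhood of a point of $\Gamma$ at which the normal is not parallel to $g$.*

Case (ii) covers the Navier–Stokes equations. Case (iii) allows $\omega_{\rm f}=\emptyset$; a geometric condition of this kind is used for controllability in [13].

*Proof.* (i) The first assertion is Theorem 2.5. Suppose that $S=\omega_{\rm f}\cap\omega_{\rm t}$ has finitely many tangent directions at each of its points. Then each point of $S$ is the vertex of a truncated open double cone that misses $S$, whose axis, aperture and radius can be taken from a fixed countable family. The points with the same parameters lie locally on a Lipschitz graph. Hence $\dim_HS\le1$.

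(ii) Testing the last equation of (2.3) with $\zeta$ gives $\zeta=0$. Apply Theorem 2.5 with $S_2=\Omega$.

(iii) Choose coordinates in which $g$ is vertical. In $\Omega\cap O$, system (2.3) gives $\varphi_2=0$ and hence $\partial_1\varphi_1=0$. Horizontal lines cross $\Gamma$ transversally near the given point, so the boundary condition gives $\varphi=0$ near that point. Theorem 2.5 applies. □

Finite and disjoint control sets, such as nodes of fine meshes, are covered by a compactness argument.

**Proposition 2.7.** *Let $S_1,S_2\subset\Omega$ satisfy (T), and let $M>0$. There is $h>0$ with the following property. If every point of $S_1$ is within distance $h$ of $\omega_{\rm f}$, and every point of $S_2$ is within distance $h$ of $\omega_{\rm t}$, then every $\bar y$ with $\|\bar y\|_Y\le M$ is qualified.*

*Proof.* Otherwise, for $h=1/k$ there are control sets, a state $y_k$ with $\|y_k\|_Y\le M$, and a solution $\lambda_k$ of (2.3) at $y_k$ with $\|\lambda_k\|_Z=1$, whose components vanish on the respective control sets. By (2.1), $L^*\lambda_k$ is bounded in $L^2$, hence precompact in $Y^*$. Along a subsequence, $\lambda_k\to\lambda\ne0$ in $Z$ and uniformly, while $y_k\to y\in Y$ in $L^2$. By (2.1), $\lambda$ solves (2.3) at $y$. Also $\varphi=0$ on $S_1$ and $\zeta=0$ on $S_2$, contrary to Theorem 2.5. □

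For any $\bar y$, the range $AY$ is closed and has finite codimension. We can therefore fix a finite-dimensional space $E\subset\mathcal M$, mapped injectively into $X$, such that

$$X_0:=AY+\mathcal M=AY\oplus E.$$

The space $X_0$ is closed. Let $\Pi:X_0\to E$ be the projection along $AY$. Since $\ker A$ is finite-dimensional, there is a bounded linear map $R:X_0\to Y$ with

$$\ell=AR\ell+\Pi\ell\qquad(\ell\in X_0).\tag{2.5}$$

If $\bar y$ is qualified, then $X_0$ has trivial annihilator, so $X_0=X$. In that case there is $K_0\ge0$ with

$$j(\Pi B(z,z))\le K_0\|z\|^2\qquad(z\in Y).\tag{2.6}$$

Indeed, $\Pi\ell$ is a linear function of the pairings of $\ell$ with a basis of $\ker A^*$, and the elements of this basis have bounded gradients by Lemma 2.2.

The following is a form of Lyusternik's theorem.

**Lemma 2.8.** *Let $(\bar y,\bar m)$ be feasible with $\bar y$ qualified. For $(z,\xi)\in Y\times\mathcal M$ put $\varrho=Az+B(z,z)-\xi$. If $\|z\|_Y+\|\varrho\|_X$ is small enough, there is a feasible pair within distance $c\|\varrho\|_X$ of $(\bar y+z,\bar m+\xi)$ in $Y\times\mathcal M$.*

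*Proof.* By (2.5), the pair $(z+R\ell,\xi-\Pi\ell)$ solves (2.2) if $\ell=-\varrho-B(2z+R\ell,R\ell)$. By (2.1), the right-hand side defines a contraction of the ball $\|\ell\|_X\le2\|\varrho\|_X$ into itself. □

## 3. Analysis of the optimal control problem

Global solutions exist by [18, Thm. 3.1]. Fix a feasible pair $(\bar y,\bar m)$, put $\bar J=J(\bar y,\bar m)$, and let

$$J'(z,\xi)=(\bar y-y_d,z)+j'(\bar m;\xi)$$

be the directional derivative of $J$. It is sublinear and Lipschitz continuous. The set of adjoint states is

$$\Lambda=\{\lambda\in Z:\ A^*\lambda=\bar y-y_d,\ -\lambda\in\partial j(\bar m)\}.$$

Taking $z=0$ and $\xi=0$ in turn, we see that

$$\lambda\in\Lambda\iff\langle Az-\xi,\lambda\rangle\le J'(z,\xi)\quad\text{for all }(z,\xi)\in Y\times\mathcal M.\tag{3.1}$$

The next lemma is the usual duality for the linearized problem; compare [4, Ch. 3].

**Lemma 3.1.** *Let $\bar y$ be qualified. Then $\Lambda\ne\emptyset$ if and only if $J'(z,\xi)\ge0$ whenever $Az=\xi$. In that case $\Lambda$ is convex, compact and finite-dimensional, and*

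$$\sigma(\ell):=\inf\{J'(z,\xi):Az-\xi=\ell\}=\max_{\lambda\in\Lambda}\langle\ell,\lambda\rangle\qquad(\ell\in X).\tag{3.2}$$

*Proof.* Necessity follows from (3.1). Conversely, assume the sign condition. We have $\sigma(\ell)\le J'(R\ell,-\Pi\ell)\le c\|\ell\|_X$. If $Az-\xi=\ell$, then

$$0\le J'(z-R\ell,\xi+\Pi\ell)\le J'(z,\xi)+c\|\ell\|_X.$$

Thus $\sigma$ is a finite, continuous, sublinear functional. By the Hahn–Banach theorem it is the pointwise maximum of its linear minorants, and by (3.1) these are the elements of $\Lambda$. In particular $\Lambda$ is nonempty, bounded, closed and convex. It lies in a translate of $\ker A^*$. □

**Theorem 3.2.** *Let $(\bar y,\bar m)$ be a local solution. Assume (T), or more generally that $\bar y$ is qualified. Then $\Lambda$ is nonempty, convex, compact and finite-dimensional. Each $(\varphi,\zeta)\in\Lambda$ satisfies $|\varphi_i|\le\alpha$ on $\omega_{\rm f}$, $|\zeta|\le\beta$ on $\omega_{\rm t}$, and*

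$$\operatorname{supp}\bar\mu_i^\pm\subset\{\varphi_i=\mp\alpha\}\quad(i=1,2),\qquad\operatorname{supp}\bar\vartheta^\pm\subset\{\zeta=\mp\beta\}.\tag{3.3}$$

*Proof.* Let $Az=\xi$. The residual of $(tz,t\xi)$ in Lemma 2.8 is $t^2B(z,z)$. Hence there are feasible pairs $(\bar y+tz,\bar m+t\xi)+O(t^2)$, and local optimality gives $J'(z,\xi)\ge0$. Lemma 3.1 now applies.

Since $j$ is a norm, $-\lambda\in\partial j(\bar m)$ is equivalent to the stated bounds together with $\langle\bar m,\lambda\rangle=-j(\bar m)$. The Jordan decomposition and the continuity of $\lambda$ give (3.3). □

## 4. Second-order optimality conditions

In this section $(\bar y,\bar m)$ is a feasible pair with $\Lambda\ne\emptyset$. For $\lambda\in\Lambda$ define

$$Q_\lambda(z)=\|z\|^2-2\langle B(z,z),\lambda\rangle,\qquad D_\lambda(m)=j(m)+\langle m,\lambda\rangle.$$

Then $D_\lambda\ge0$ and $D_\lambda(\bar m)=0$. Testing (2.2) with $\lambda$ gives, for every feasible pair,

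$$J(y,m)-\bar J=\tfrac12Q_\lambda(y-\bar y)+D_\lambda(m).\tag{4.1}$$

By (2.1), uniformly for $\lambda$ in bounded sets,

$$|Q_\lambda(z+w)-Q_\lambda(z)|\le c\|w\|_Y(\|z\|+\|w\|).\tag{4.2}$$

For $\tau\ge0$, the cone of critical directions is

$$\mathcal C_\tau=\{(z,\xi)\in Y\times\mathcal M:\ Az=\xi,\ J'(z,\xi)\le\tau\|z\|\}.$$

The growth constant is

$$\gamma_*=\liminf_{\substack{(y,m)\text{ feasible}\\0<\|y-\bar y\|\to0}}\frac{2(J(y,m)-\bar J)}{\|y-\bar y\|^2}\in[-\infty,\infty],$$

with $\inf\emptyset=\infty$. By (4.1), feasible pairs with $y=\bar y$ have $J\ge\bar J$. Hence $\gamma_*>0$ if and only if there are $\gamma,\varepsilon>0$ such that

$$J(y,m)\ge\bar J+\gamma\|y-\bar y\|^2\quad\text{for all feasible }(y,m)\text{ with }\|y-\bar y\|\le\varepsilon.\tag{4.3}$$

If $\bar y$ is qualified, we fix any $K>K_0$ and define the accessory problem by

$$\mathcal T=\{(z,\xi)\in Y\times\mathcal M:\ Az=\xi-\Pi\xi,\ \ j(\Pi\xi)\le K\|z\|^2\},$$

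$$\mathcal P(z,\xi)=\max_{\lambda\in\Lambda}\{Q_\lambda(z)+2D_\lambda(\bar m+\xi)\}.$$

Thus $\mathcal T$ consists of the solutions of the linearized system up to a finite-dimensional defect of second order. At a regular point, $\Pi=0$ and $\Lambda$ is a single point. Describing growth through a maximum of Lagrangians along almost feasible sequences follows the scheme of Levitin, Milyutin and Osmolovskii [17].

**Lemma 4.1.** *Let $\bar y$ be qualified and $\varepsilon>0$. Let $(z_k,\xi_k)\in\mathcal T$ with $0\ne z_k\to0$ in $Y$, and put $t_k=\|z_k\|$. Along a subsequence there are feasible pairs $(y_k,m_k)$ such that*

$$\|y_k-\bar y-z_k\|_Y=o(t_k),\qquad j(m_k-\bar m)\le j(\xi_k)+o(1),$$

$$2(J(y_k,m_k)-\bar J)\le\mathcal P(z_k,\xi_k)+\varepsilon t_k^2.$$

*Proof.* Put $\ell_k=\Pi(\xi_k-B(z_k,z_k))$ and $\tilde z_k=z_k-RB(z_k,z_k)$. By (2.6) we may assume that $\ell_k/t_k^2\to\ell$ in the finite-dimensional space $E$. By (2.1) and (2.5),

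$$\|\tilde z_k-z_k\|_Y=o(t_k),\qquad\xi_k-B(z_k,z_k)=A\tilde z_k+\ell_k.$$

Formula (3.2) therefore gives

$$\tfrac12\mathcal P(z_k,\xi_k)=j(\bar m+\xi_k)-j(\bar m)+\tfrac12t_k^2+(\bar y-y_d,\tilde z_k)+t_k^2\sigma(\ell)+o(t_k^2).\tag{4.4}$$

By the definition of $\sigma$, there are $(w,e)\in Y\times\mathcal M$ and $\rho>0$ with $Aw-e=\ell$ and

$$(\bar y-y_d,w)+\frac{j(\bar m+\rho e)-j(\bar m)}{\rho}<\sigma(\ell)+\frac\varepsilon4.\tag{4.5}$$

Set $b_k=t_k^2/\rho$, $z_k'=\tilde z_k+t_k^2w$ and $\xi_k'=(1-b_k)\xi_k+t_k^2e$. Then

$$Az_k'+B(z_k',z_k')-\xi_k'=(t_k^2\ell-\ell_k)+b_k\xi_k+B(z_k'-z_k,z_k'+z_k).$$

Here $\xi_k=Az_k+\Pi\xi_k\to0$ in $X$ and $\|z_k'-z_k\|_Y=o(t_k)$. By (2.1), the residual is $o(t_k^2)$ in $X$. Lemma 2.8 provides feasible pairs $(y_k,m_k)$ within distance $o(t_k^2)$ of $(\bar y+z_k',\bar m+\xi_k')$. They have the first two required properties.

For large $k$, the control $\bar m+\xi_k'$ is the convex combination $(1-b_k)(\bar m+\xi_k)+b_k(\bar m+\rho e)$. Moreover, $j(\bar m)-j(\bar m+\xi_k)\le\langle\xi_k,\lambda\rangle\to0$ for any $\lambda\in\Lambda$. Hence

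$$j(\bar m+\xi_k')\le j(\bar m+\xi_k)+b_k\big(j(\bar m+\rho e)-j(\bar m)\big)+o(t_k^2).$$

We insert this into

$$J(y_k,m_k)-\bar J=(\bar y-y_d,z_k')+\tfrac12t_k^2+j(\bar m+\xi_k')-j(\bar m)+o(t_k^2).$$

The last assertion now follows from (4.4) and (4.5). □

**Theorem 4.2.** *Let $(\bar y,\bar m)$ be a local solution. Assume (T), or more generally that $\bar y$ is qualified. Then*

$$\max_{\lambda\in\Lambda}Q_\lambda(z)\ge0\qquad\text{for all }(z,\xi)\in\mathcal C_0.$$

*Proof.* We may assume $z\ne0$. As in [8], use the componentwise Lebesgue decomposition $\xi=h\bar m+\xi^{\rm s}$, where $h_i\in L^1(|\bar m_i|)$. With $(\alpha_1,\alpha_2,\alpha_3)=(\alpha,\alpha,\beta)$, dominated convergence gives

$$j'(\bar m;\xi)=\sum_i\alpha_i\int h_i\,d|\bar m_i|+j(\xi^{\rm s}).$$

By (3.3) and $Az=\xi$, it follows that $J'(z,\xi)=D_\lambda(\xi^{\rm s})$ for every $\lambda\in\Lambda$. Since $(z,\xi)\in\mathcal C_0$, this number is zero.

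Suppose first that $h$ is bounded. For small $t>0$, the functions $1+th_i$ are positive, so $D_\lambda(\bar m+t\xi)=0$. Thus $(tz,t\xi)\in\mathcal T$ and $\mathcal P(tz,t\xi)=t^2\max_\Lambda Q_\lambda(z)$. As $t\to0$, the feasible pairs from Lemma 4.1 tend to $(\bar y,\bar m)$ in $Y\times\mathcal M$. Local optimality gives $\max_\Lambda Q_\lambda(z)\ge-\varepsilon\|z\|^2$ for every $\varepsilon>0$.

For general $h$, the approximation must preserve the solvability of the linearized system. The continuous linear map $h\mapsto\Pi(h\bar m)$ has finite rank. Its restriction to the dense subspace of bounded densities therefore has the same range, and has a linear right inverse on that range. Correcting the truncations of $h$ with this right inverse, we obtain bounded $h^n\to h$ in $L^1$ with $\Pi(h^n\bar m)=\Pi(h\bar m)$.

Put $\xi^n=h^n\bar m+\xi^{\rm s}$ and $z^n=z+R(\xi^n-\xi)$. Then $Az^n=\xi^n$, $J'(z^n,\xi^n)=D_\lambda(\xi^{\rm s})=0$, and $z^n\to z$ in $Y$. The bounded case and (4.2) complete the proof. □

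**Theorem 4.3.** *Let $(\bar y,\bar m)$ be feasible with $\Lambda\ne\emptyset$. Assume (T), or more generally that $\bar y$ is qualified. Then*

$$\gamma_*=\liminf_{\substack{(z,\xi)\in\mathcal T\\0<\|z\|_Y\to0}}\frac{\mathcal P(z,\xi)}{\|z\|^2}.\tag{4.6}$$

*In particular, the quadratic growth (4.3) holds if and only if the right-hand side is positive.*

*Proof.* Apply Lemma 4.1 to a sequence realizing the right-hand side. Since $\|y_k-\bar y\|/t_k\to1$ and $\varepsilon$ is arbitrary, we obtain the inequality "$\le$".

For the converse we may assume $\gamma_*<\infty$. Take feasible pairs $(\bar y+z_k,\bar m+\xi_k)$ realizing $\gamma_*$, with costs $J_k$, and put $t_k=\|z_k\|$. The costs are bounded, hence so are the controls. Lemma 2.1 gives $z_k\to0$ in $Y$. Set $z_k'=z_k+RB(z_k,z_k)$. By (2.1), (2.2) and (2.5),

$$\|z_k'-z_k\|_Y=o(t_k),\qquad Az_k'=\xi_k-\Pi B(z_k,z_k).\tag{4.7}$$

In particular $\Pi\xi_k=\Pi B(z_k,z_k)$. Since $K>K_0$, estimate (2.6) shows that $(z_k',\xi_k)\in\mathcal T$ for large $k$. Finally, (4.1) and (4.2) give $\mathcal P(z_k',\xi_k)=2(J_k-\bar J)+o(t_k^2)$. □

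The last result of this section needs no qualification.

**Theorem 4.4.** *Let the control sets be arbitrary, let $(\bar y,\bar m)$ be feasible, and let $\Lambda_0\subset\Lambda$ be nonempty and bounded. Suppose that, for some $\tau,c_0>0$,*

$$\sup_{\lambda\in\Lambda_0}Q_\lambda(z)\ge c_0\|z\|^2\qquad\text{for all }(z,\xi)\in\mathcal C_\tau.\tag{4.8}$$

*Then $\gamma_*\ge c_0$, and (4.3) holds for every $\gamma\in(0,c_0/2)$ with a suitable $\varepsilon>0$.*

*Proof.* Assume $\gamma_*<\infty$ and take $z_k,\xi_k,t_k,J_k$ as in the preceding proof. By (2.2), $B(z_k,z_k)$ belongs to $X_0$. Thus $z_k'$ is still defined, and (4.7) holds. Put $\xi_k'=\xi_k-\Pi B(z_k,z_k)$. Then $Az_k'=\xi_k'$, and $j(\xi_k'-\xi_k)=o(t_k)$ by (2.1). The convexity of $J$ on $Y\times\mathcal M$ gives

$$J'(z_k',\xi_k')\le J'(z_k,\xi_k)+o(t_k)\le J_k-\bar J+o(t_k)\le o(t_k).$$

So $(z_k',\xi_k')\in\mathcal C_\tau$ for large $k$. By (4.1), (4.2) and (4.8),

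$$2(J_k-\bar J)\ge\sup_{\lambda\in\Lambda_0}Q_\lambda(z_k)\ge c_0t_k^2-o(t_k^2).\qquad\square$$

**Remark 4.5.** At a regular point, $Q_\lambda(z)$ is the second derivative of the reduced tracking functional, and hypothesis (4.12) of [18] implies (4.8). The local solution map of [18] is continuous from $W^{-1,p}\times W^{-1,q}$ to $L^2$. Hence Theorem 4.4 contains [18, Thm. 4.7].

## 5. A global solution without an adjoint state

Let $\Omega$ be the unit disk, $\Sigma=\{x\in\Omega:x_1=0\}$, $x_\pm=(\pm\frac12,0)$ and $e_1=(1,0)$.

**Theorem 5.1.** *Let $\nu=1$ and $f_d=0$, and let $O$ be any neighborhood of $\{x_+,x_-\}$. There are $\kappa>0$ and smooth compactly supported $g,h_d$ with the following property. For all $\alpha,\beta>0$ and all control sets $\omega_{\rm f}\subset\Omega\setminus O$ and $\omega_{\rm t}\subset\Sigma$, there is a smooth target $y_d$ such that (1.1)–(1.2) has a unique global solution $(\bar y,\bar m)$, and the equation $A^*\lambda=\bar y-y_d$ has no solution.*

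In particular, one may take $\omega_{\rm f}=\omega_{\rm t}=\Sigma$. One may also take $\omega_{\rm t}=\emptyset$ and let the force act everywhere outside two small disks.

*Proof.* We construct a singular state with an element $\lambda_0\in\ker A^*$ that annihilates all controls and satisfies $\langle B(z,z),\lambda_0\rangle\ne0$ on $\ker A\setminus\{0\}$. Below, "odd" and "even" refer to the reflection $x_2\mapsto-x_2$, and $a\times b=a_1b_2-a_2b_1$.

*Step 1: auxiliary functions.* Let $G_\pm$ be the Dirichlet Green's functions of $-\Delta$ with poles $x_\pm$. Then

$$\zeta_*:=G_+-G_-=-\frac1{2\pi}\log|w|,\qquad w(x)=\frac{(2x-1)(2+x)}{(2-x)(2x+1)},$$

and $\zeta_*=0$ on $\Sigma$. For small $r_0$, the subsets $O_+=\{|w|<r_0\}$ and $O_-=\{|w|>1/r_0\}$ of $\Omega$ are neighborhoods of $x_+$ and $x_-$ contained in $O$. They have conformal coordinates $w$ and $1/w$, respectively.

Let $U_\pm$ be the Stokes velocities with forces $e_1\delta_{x_\pm}$ and zero boundary values. In coordinates centered at the pole, with $r=|x|$,

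$$U_\pm=\frac1{4\pi}\Big(-e_1\log r+\frac{x_1x}{r^2}\Big)+\text{a smooth field}.\tag{5.1}$$

Since $\partial_1G_-(x_+)<0$, we have $U_+\cdot\nabla G_-<0$ near $x_+$. Choose a nonzero function $\Xi\in C_c^\infty(O_+\setminus\{x_+\})$ that is nonnegative, depends only on $|w|$, and is supported where this inequality holds. Put

$$b_\pm=\int_\Omega\Xi\,U_\pm\cdot\nabla G_-\,dx,\qquad V=b_+U_--b_-U_+.$$

Then $b_+\ne0$. The function $V\cdot\nabla\operatorname{curl}V$ is odd. It does not vanish identically near $x_-$, because by (5.1), in coordinates centered there, it equals

$$\frac{b_+^2}{4\pi^2}\,\frac{x_1x_2\log r}{r^4}+O(r^{-2}).$$

Take an odd $\psi\in C_c^\infty(O_+\cup O_-)$ with $\psi=\mp x_2$ near $x_\pm$. Set

$$\varphi_0=\nabla^\perp\psi,\qquad I(v)=-\int_\Omega(v\cdot\nabla)\varphi_0\cdot v\,dx.$$

Adding an odd $\psi_1\in C_c^\infty(O_-\setminus\{x_-\})$ to $\psi$ changes $I(V)$ by $-\int\psi_1V\cdot\nabla\operatorname{curl}V\,dx$. We can therefore arrange that $I(V)\ne0$.

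There is a function $\Theta\in C_c^\infty((O_+\cup O_-)\setminus\{x_+,x_-\})$ with

$$\nabla\zeta_*\times\nabla\Theta=\Delta^2\psi.\tag{5.2}$$

Indeed, this equation reads $\partial\Theta/\partial(\arg w)=-2\pi|w/w'|^2\Delta^2\psi$. The right-hand side is odd, so it has mean zero on each circle $|w|=\text{const}$. It also vanishes near the poles and near $\partial O_\pm$. Integration in $\arg w$ gives $\Theta$.

*Step 2: the singular state.* Let $\rho_\pm$ be nonnegative radial mollifiers of unit mass and radius $\epsilon$, centered at $x_\pm$. For $n\ge1$ define

$$\bar\theta=\Theta+n\Xi,\qquad g=\kappa(\rho_++\rho_-)e_1,\qquad h_d=-\kappa\Delta\bar\theta.$$

We take $\epsilon$ so small that $\bar\theta=0$ and $\varphi_0=\pm e_1$ near $\operatorname{supp}\rho_\pm$. Then $\bar y=(0,\bar\theta)$ and $\bar m=0$ form a feasible pair.

Let $\zeta_0\in H_0^1(\Omega)$ solve $-\Delta\zeta_0=\rho_+-\rho_-$, so that $-\kappa\Delta\zeta_0=g\cdot\varphi_0$. By the mean value property, $\zeta_0=\zeta_*$ outside $\operatorname{supp}g$. By (5.2) and $\nabla\zeta_*\times\nabla\Xi=0$, the field $\Delta\varphi_0+\bar\theta\nabla\zeta_0$ is curl-free, hence a gradient. Therefore $\lambda_0=(\varphi_0,\zeta_0)$ solves (2.3), and $\langle m,\lambda_0\rangle=0$ for every $m\in\mathcal M$. Since $A$ has index zero, $\ker A\ne\{0\}$.

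*Step 3: choice of $n$, $\epsilon$ and $\kappa$.* The kernel of $A$ consists of the pairs $(v,\hat\eta/\kappa)$ that vanish on $\Gamma$ and satisfy, for some pressure $P$,

$$-\Delta v+\nabla P=\hat\eta(\rho_++\rho_-)e_1,\qquad\operatorname{div}v=0,\qquad-\Delta\hat\eta=-v\cdot\nabla\bar\theta.\tag{5.3}$$

This system does not contain $\kappa$. We claim that, if $n$ is large and then $\epsilon$ is small, $I(v)\ne0$ for each of its nonzero solutions.

Fix $n$, and suppose there are nonzero solutions with $I(v_\epsilon)=0$ along a sequence $\epsilon\to0$. A solution with $\hat\eta=0$ on $\operatorname{supp}g$ is zero, so we may normalize $\max_{\operatorname{supp}g}|\hat\eta_\epsilon|=1$. Then $v_\epsilon$ is bounded in $W^{1,s}$ and $\hat\eta_\epsilon$ is bounded in $W^{2,4}$. Along a subsequence, $\hat\eta_\epsilon\to\hat\eta$ uniformly and

$$v_\epsilon\to v=a_+U_++a_-U_-\quad\text{in }L^2,\qquad a_\pm=\hat\eta(x_\pm).$$

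Here $\max|a_\pm|=1$ and $I(v)=0$. The last equation of (5.3) gives in the limit

$$a_-=\int_\Omega\bar\theta\,v\cdot\nabla G_-\,dx=\int_\Omega\Theta\,v\cdot\nabla G_-\,dx+n(b_+a_++b_-a_-).$$

Thus $|b_+a_++b_-a_-|\le c/n$, with $c$ independent of $n$. If this happened for arbitrarily large $n$, a subsequence of the fields $v$ would converge to a nonzero multiple of $V$. This contradicts $I(V)\ne0$ and proves the claim.

Fix such $n$ and $\epsilon$. The solution space of (5.3) is finite-dimensional, so $|I|$ has a positive minimum on its unit sphere. For $\kappa$ large enough we obtain

$$\langle B(z,z),\lambda_0\rangle=I(v)-\frac1\kappa\int_\Omega\hat\eta\,v\cdot\nabla\zeta_0\,dx\ne0\qquad(0\ne z\in\ker A).\tag{5.4}$$

*Step 4: the target.* We first show that there are $c_1,\varepsilon_0>0$ such that feasible pairs satisfy

$$\|y-\bar y\|\le c_1\,j(m)\quad\text{whenever}\quad\|y-\bar y\|+j(m)\le\varepsilon_0.\tag{5.5}$$

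Otherwise there are feasible pairs $(\bar y+z_k,m_k)$ with $0<\|z_k\|\to0$ and $j(m_k)=o(\|z_k\|)$. Put $\hat z_k=z_k/\|z_k\|_Y$. By (2.1) and (2.2), $A\hat z_k\to0$. Since $A$ is Fredholm, a subsequence converges in $Y$ to a nonzero $z\in\ker A$. Testing (2.2) with $\lambda_0$ gives $\langle B(\hat z_k,\hat z_k),\lambda_0\rangle=0$. In the limit this contradicts (5.4).

Choose $z_0\in\ker A$ with $\|z_0\|=1$. It is smooth, and we set $y_d=\bar y+tz_0$ with $t>0$ small. Then $J(\bar y,0)=t^2/2$. A feasible pair with no larger cost has $\|y-\bar y\|\le2t$ and $j(m)\le t^2/2$, so (5.5) applies to it. Hence

$$0\ge J(y,m)-J(\bar y,0)\ge\tfrac12\|y-\bar y\|^2+(1-c_1t)\,j(m).$$

For $c_1t<1$, this shows that $(\bar y,0)$ is the unique global solution. If $A^*\lambda=\bar y-y_d$, then $0=\langle Az_0,\lambda\rangle=(\bar y-y_d,z_0)=-t$, which is impossible. □

## References

[1] F. Abergel and E. Casas, Some optimal control problems of multistate equations appearing in fluid mechanics. *RAIRO Modél. Math. Anal. Numér.* **27** (1993) 223–247.

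[2] L. Bers, Local behavior of solutions of general linear elliptic equations. *Comm. Pure Appl. Math.* **8** (1955) 473–496.

[3] J.F. Bonnans and E. Casas, Optimal control of semilinear multistate systems with state constraints. *SIAM J. Control Optim.* **27** (1989) 446–455.

[4] J.F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems. Springer (2000).

[5] G. Camliyurt and I. Kukavica, A local asymptotic expansion for a local solution of the Stokes system. arXiv:1712.00092.

[6] X. Cao, H. Diao, H. Liu and J. Zou, On nodal and generalized singular structures of Laplacian eigenfunctions and applications to inverse scattering problems. *J. Math. Pures Appl.* **143** (2020) 116–161.

[7] T. Carleman, Sur un problème d'unicité pour les systèmes d'équations aux dérivées partielles à deux variables indépendantes. *Ark. Mat. Astr. Fys.* **26B** (1939) no. 17.

[8] E. Casas and K. Kunisch, Optimal control of semilinear elliptic equations in measure spaces. *SIAM J. Control Optim.* **52** (2014) 339–364.

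[9] E. Casas and K. Kunisch, Optimal control of the two-dimensional stationary Navier–Stokes equations with measure valued controls. *SIAM J. Control Optim.* **57** (2019) 1328–1354.

[10] C. Clason and K. Kunisch, A duality-based approach to elliptic control problems in non-reflexive Banach spaces. *ESAIM: COCV* **17** (2011) 243–266.

[11] C. Fabre and G. Lebeau, Prolongement unique des solutions de l'équation de Stokes. *Comm. Partial Differential Equations* **21** (1996) 573–596.

[12] A. Fernández-Bertolin, K. Gröchenig and P. Jaming, From Heisenberg uniqueness pairs to properties of the Helmholtz and Laplace equations. arXiv:1711.05520.

[13] E. Fernández-Cara, S. Guerrero, O.Yu. Imanuvilov and J.-P. Puel, Some controllability results for the $N$-dimensional Navier–Stokes and Boussinesq systems with $N-1$ scalar controls. *SIAM J. Control Optim.* **45** (2006) 146–173.

[14] G.P. Galdi, An Introduction to the Mathematical Theory of the Navier–Stokes Equations, 2nd edn. Springer (2011).

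[15] D. Gilbarg and N.S. Trudinger, Elliptic Partial Differential Equations of Second Order. Springer (2001).

[16] P. Hartman and A. Wintner, On the local behavior of solutions of non-parabolic partial differential equations. *Amer. J. Math.* **75** (1953) 449–476.

[17] E.S. Levitin, A.A. Milyutin and N.P. Osmolovskii, Conditions of high order for a local minimum in problems with constraints. *Russian Math. Surveys* **33** (1978) no. 6, 97–168.

[18] G. Peralta, Optimal Borel measure controls for the two-dimensional stationary Boussinesq system. *ESAIM: COCV* **28** (2022) 22.

[19] R. Regbaoui, Strong unique continuation for Stokes equations. *Comm. Partial Differential Equations* **24** (1999) 1891–1902.

[20] R. Triggiani and X. Wan, Unique continuation properties of over-determined static Boussinesq problems with application to uniform stabilization of dynamic Boussinesq systems. *Appl. Math. Optim.* **84** (2021) 2099–2146.

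[21] B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations. arXiv:2611.36641 (2026).

[22] G. Wachsmuth and D. Walter, No-gap second-order conditions for minimization problems in spaces of measures. arXiv:2403.12001 (2024).
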